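# One edge makes guarantees hard for window mean payoff in Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaba and Guha showed that a sure, almost-sure or probabilistic guarantee adds nothing to the complexity of maximising the expected window mean payoff in a Markov decision process. With the window length in unary and payoffs in binary, their problems are in PTIME for fixed windows and in NP ∩ coNP for bounded windows. In their model, one payoff function measures both the guarantee and the expectation.

We show that these bounds fail to extend even when the payoff function of the guarantee differs on a *single edge*, unless standard complexity classes collapse. Under the same encoding, all three problems become NP-complete for fixed windows and coNP-complete for bounded windows. With two guarantees, both differing from the optimised payoff function only on one common edge, the fixed-window problems are EXPTIME-complete, and hence unconditionally outside PTIME.

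## 1 Introduction

**Expectation with guarantees.** A controller for a Markov decision process (MDP) is often asked to do well on average while maintaining a minimum level of performance. The minimum may be required on all outcomes, with probability one, or with a given probability. These are the beyond worst-case (BWC) [BFRR17], beyond almost-sure (BAS) [CR15] and beyond probability threshold (BP) [CKK17] synthesis problems.

**Window mean payoff.** Window objectives [CDRR15] require that, eventually, every shortfall against a threshold is made up within $\ell$ steps. The length $\ell$ is either given (fixed windows) or existentially quantified (bounded windows). Gaba and Guha [GG25] solve all three synthesis problems in PTIME for fixed windows and in NP ∩ coNP for bounded windows. These are also the bounds for expectation without any guarantee.

**Contributions.** We ask how much this depends on using a single payoff function. Consider the power plant that motivates [GG25], and suppose that the output of one operating step counts towards revenue but only partly towards the supply promised to critical customers. The guarantee and the expectation then use payoff functions that disagree on one edge. We call such an edge *exceptional*.

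The table gives the complexity of BWC, BAS and BP synthesis for a conjunction of $d$ guarantees. As in [GG25], the window length is in unary and the payoffs are in binary.

| | no exceptional edge [GG25] | one exceptional edge, $d=1$ | one exceptional edge, $d\ge2$ |
|---|---|---|---|
| fixed | PTIME | **NP-complete** (Theorem 9) | **EXPTIME-complete** (Theorem 12) |
| bounded | NP ∩ coNP | **coNP-complete** (Theorem 17) | **coNP-complete** (Theorem 17) |

The fixed-window row is our main result. The NP upper bound holds for any fixed number of exceptional edges.

The difficulty is that, in our hard instances, every choice changes all payoff functions by the same amount. We therefore cannot store a number in one dimension and its negation in another. Instead, the exceptional edge staggers the windows so that they never all close together. An open window carries a number, namely its shortfall, and a small game hands this number on to the next window. With two payoff functions, the player can preserve the number only if it encodes a satisfying assignment of a formula. With three, the shortfalls form a shift register that simulates alternating polynomial space.

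**Related work.** The closest lower bounds are for multi-dimensional games with unrelated payoff functions. Such fixed-window games are in EXPTIME, and are EXPTIME-hard for binary window lengths. For polynomial window lengths they are PSPACE-hard, by a reduction with unboundedly many dimensions [CDRR15]. With partial observation, short windows suffice for EXPTIME-hardness [HPR15]. Our instances have perfect observation, unary windows, and at most three payoff functions that agree outside one edge.

Velner et al. [VCD+15] prove coNP-completeness of energy and liminf mean-payoff games in unbounded dimension. For classical mean payoff, BAS synthesis remains polynomial even with many unrelated payoff functions [CR15].

The extended study [GG26] adds sure-almost-sure and sure-limit-sure problems to [GG25], still with one payoff function. Its bounded-window algorithms benefit from recently announced progress on mean-payoff games [GG26, Remark 1.1]. By Theorem 17, a comparable improvement with one exceptional edge would also apply to SAT.

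Our upper bounds follow the end-component method of [BGR19, BDOR20, GG25]. Extracting digits from a Cantor-like code by piecewise linear maps is a known idea, used for example in [SS95].

**Organisation.** Section 2 fixes notation, and Section 3 defines the problems. Sections 4 and 5 treat fixed and bounded windows. Section 6 concludes.

## 2 Preliminaries

**MDPs and games.** As in [GG25], an MDP is a finite directed graph without deadlocks in which player vertices and probabilistic vertices alternate. Each probabilistic vertex has a rational distribution that is positive on all its successors. Runs start at a player vertex $v_0$. Strategies may use memory and randomisation. Giving the probabilistic vertices to an adversary yields a two-player game. The player *wins* an objective from a vertex if all outcomes of some strategy satisfy it.

**Maximal end components.** An end component is a vertex set that induces a strongly connected subgraph with at least one edge and contains all successors of its probabilistic vertices. The maximal ones (MECs) are disjoint and computable in polynomial time. Under every strategy, almost every run eventually stays in one MEC [BK08].

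**Window mean-payoff objectives.** Let $f$ assign rational payoffs to edges. The *$f$-window* at a position of a run *closes within $\ell$ steps* if some infix of between $1$ and $\ell$ edges starting there has non-negative $f$-total.

A run satisfies $\mathsf{FWMP}_f(\ell,\theta)$ if all but finitely many $(f-\theta)$-windows close within $\ell$ steps. Its *fixed-window value* is the supremum of such $\theta$. Its *bounded-window value* is the supremum over both $\theta$ and $\ell$. We write $\varphi_f$ for the value under discussion.

Both values are prefix-independent, and $\varphi_{f-\theta}=\varphi_f-\theta$. The fixed-window supremum is attained, and for integer $f$ it is a fraction with denominator at most $\ell$ [GG25].

**Min-max circuits.** A *min-max circuit* is a rooted acyclic graph with integer edge weights. Its sinks are real inputs. Each other node computes the maximum or the minimum, over its outgoing edges, of the edge weight plus the value of the successor.

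We view a circuit as a game in which the player moves at max nodes and the adversary at min nodes. Fix the inputs, and let $s$ be the weight of the path played. By backward induction, the player has a memoryless strategy making $s$ plus the input reached at least the value of the circuit. The adversary has one making it at most that value.

## 3 Problem definition

An instance consists of an MDP, integer payoff functions $w,g_1,\dots,g_d$, and rational thresholds $\beta,\alpha_1,\dots,\alpha_d$. For fixed windows it also has one window length $\ell$, in unary. All other numbers are in binary. The guarantee is
$$\Gamma=\bigcap_{j=1}^d\{\varphi_{g_j}\ge\alpha_j\}.$$
A strategy is admissible

- for **BWC** if all its outcomes lie in $\Gamma$;
- for **BAS** if $\Pr(\Gamma)=1$;
- for **BP** if $\Pr(\Gamma)\ge p$, for a given rational $p$.

The *value* is the supremum of $\mathbb E[\varphi_w]$ over admissible strategies, with $\sup\emptyset=-\infty$. Each problem asks whether the value is at least $\beta$.

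An edge $e$ is *exceptional* if $g_j(e)\ne w(e)$ for some $j$. Without exceptional edges only the largest $\alpha_j$ matters, and we recover the problems of [GG25].

**Example 1.** If $g_1=w$ and $\alpha_1\le\beta$, then whenever all $(w-\beta)$-windows are closed, so are all $(g_1-\alpha_1)$-windows. Now take a cycle of two edges $e,e^*$ with
$$w(e)=g_1(e)=-1,\qquad w(e^*)=1,\qquad g_1(e^*)=-3,$$
and let $\beta=0$ and $\alpha_1=-2$. The payoffs $w-\beta$ are $-1,+1,-1,\dots$, whereas the payoffs $g_1-\alpha_1$ are $+1,-1,+1,\dots$. Every window closes within two steps, yet after each step some window is open. Our reductions use this overlap to retain information indefinitely.

**Hard instances.** All our reductions have $\beta=0$ and produce instances of one of two kinds:

- *positive*: the player wins $\Gamma\cap\{\varphi_w\ge0\}$ from $v_0$;
- *negative*: the BAS value is less than $0$.

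Such a reduction proves hardness of both BWC and BAS. It also proves hardness of BP for every fixed rational $p\in(0,1]$. To see this, enter the instance with probability $p$. Otherwise enter an absorbing cycle on which all payoffs equal an integer $m<\alpha_1$, and set $\beta=(1-p)m$. The guarantee fails on that cycle, so it must hold almost surely in the original instance.

**Reduction to end components.** For a MEC $M$, let $\mu_M$ be the supremum of the rational $\theta$ such that the player wins $\Gamma\cap\{\varphi_w\ge\theta\}$ from some vertex of the game restricted to $M$. Define $\nu_M$ in the same way without $\Gamma$. We will verify the following property for both kinds of window. A related property is called P2S in [GG26].

> $(\star)$ Let $f_0,\dots,f_d$ be rational payoff functions. Suppose that the player wins $\bigcap_j\{\varphi_{f_j}\ge0\}$ from no vertex of the game on a MEC $M$. Then, under every strategy, the runs that eventually stay in $M$ and satisfy this objective have probability zero.

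Give every player vertex of every MEC $M$ a move to a new absorbing target $\mathit{stop}_M$. Let $Y$ be the set of probability distributions over these targets that strategies can realise. By the linear programming characterisation of multi-objective reachability [EKVY08], $Y$ is a closed polytope. It is the projection of a linear system computable in polynomial time.

**Lemma 2.** *Assume $(\star)$.*

1. *The BP value is the maximum of $\sum_M(y_M^+\mu_M+y_M^-\nu_M)$ over $y^+,y^-\ge0$ subject to*
$$y^++y^-\in Y,\qquad \sum_My_M^+\ge p,\qquad y_M^+=0\ \text{ if }\mu_M=-\infty.$$
*Here $0\cdot(-\infty)=0$, and an infeasible program has value $-\infty$. The BAS value is the case $p=1$.*
2. *Let $U$ be the player's winning region for $\Gamma$. If $v_0\notin U$, the BWC value is $-\infty$. Otherwise it is the BAS value of the MDP restricted to $U$.*

*Proof.* (1) Fix an admissible strategy. Let $y_M^+$ and $y_M^-$ be the probabilities of eventually staying in $M$ with $\Gamma$ true and false, respectively. Stopping at the first opportunity after time $N$ gives points of $Y$ that converge to $y^++y^-$. Hence $y^++y^-\in Y$.

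Apply $(\star)$ to all rational thresholds above $\nu_M$ and above $\mu_M$. Almost every run staying in $M$ has $\varphi_w\le\nu_M$, and has $\varphi_w\le\mu_M$ if it lies in $\Gamma$. This proves the upper bound.

Conversely, given a feasible pair, follow a strategy realising $y^++y^-$. When it would stop in $M$, choose between $\mu_M$ and $\nu_M$ with odds $y_M^+:y_M^-$. Move almost surely inside $M$ to a vertex witnessing the chosen value up to $\varepsilon$, and play a deterministic winning strategy from there. This is admissible and loses at most $\varepsilon$.

(2) By prefix independence, a BWC-admissible strategy never leaves $U$, which gives one inequality. For the other, use the strategy from (1) in the restricted MDP. If it has not started its final winning strategy by time $N$, switch to a deterministic winning strategy for $\Gamma$. The extra loss tends to zero as $N$ grows. The result is a finite mixture of deterministic strategies that win $\Gamma$, and one of them does at least as well as the mixture. ∎

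The optimum in Lemma 2 is monotone in every $\mu_M$ and $\nu_M$.

## 4 Fixed windows with an exceptional edge

Call the player's objective *direct* if every $f_j$-window, for every $j$, must close within $\ell$ steps. This is a safety objective, and it implies $\bigcap_j\{\varphi_{f_j}\ge0\}$.

**Lemma 3.** *Property $(\star)$ holds for fixed windows. Moreover, the player wins $\bigcap_j\{\varphi_{f_j}\ge0\}$ from some vertex of the game on $M$ if and only if she wins the direct objective from some vertex.*

*Proof.* Suppose she wins the direct objective nowhere. By determinacy and König's lemma, there is an $N$ such that, from every vertex, the adversary can force within $N$ steps a window that stays open for $\ell$ steps. Repeating this violates $\bigcap_j\{\varphi_{f_j}\ge0\}$, which proves the equivalence.

In each block of $N$ steps starting in $M$, the random choices follow the adversary's strategy, for as long as the run stays in $M$, with conditional probability bounded away from zero. So almost every run that stays in $M$ has infinitely many such windows. ∎

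### 4.1 Passing numbers between windows

A *relay game of depth $d\ge1$* has $D=d+1$ stages, numbered $0,\dots,d$ modulo $D$. Each stage is an acyclic game with integer weights and designated entry vertices. Stage $0$ has only one entry. Each sink of stage $k$ is either a *check* or a *pass* to a specified entry of stage $k+1$. Integers $s_{-d},\dots,s_{-1}$ are also given.

Play starts in stage $0$. Let $s_0,s_1,\dots$ be the weights accumulated in the successive stages. If the stage with weight $s_t$ ends in a check, play stops, and the player wins exactly when
$$s_{t-d}+\dots+s_t\ge0.$$
She also wins all infinite plays.

**Lemma 4.** *A relay game of depth $d$ can be transformed in polynomial time into a fixed-window instance with $d$ guarantees and at most one exceptional edge. The instance is positive if the player wins the relay game, and negative otherwise.*

*Proof.* **The graph.** We make three preparations.

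- At the start of stage $0$, let the adversary either proceed or take an edge to a check. Give this edge a weight so large that the check always succeeds. The winner is unchanged.
- Add to each stage $k=1,\dots,d$ a separate path of weight $s_{k-D}$. Each such path passes to the next, and the last passes to stage $0$. We call these paths the *warm-up*.
- Order each stage topologically, add fresh entries, and subdivide edges so that every entry-to-sink path has $P-1$ edges, for one even $P\ge4$. We can arrange that there are no parallel edges, that the player owns the even levels, and that the adversary owns the odd levels. Merge all pass sinks of stage $d$.

Give each sink one *closing edge*. For a pass it leads to the specified entry, and for a check it leads to a new player vertex $r$. Let $e^*$ be the closing edge of the unique pass sink of stage $d$.

Add a two-edge path from $r$ to the start of the warm-up, and set $v_0=r$. Make all adversary vertices probabilistic, with uniform distributions. Every stage now takes $P$ steps. Set $\ell=DP$.

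**The payoffs.** Let $S\ge1$ bound the absolute weight of every path inside a stage. For $0\le j\le d$, put
$$c=4DS,\qquad C=cP/2,\qquad B=S+2Cd+Cd^2,\qquad h_j(k)=-C\big((k\bmod D)-j\big)^2.$$
Inside a stage, $w$ is the weight of the relay game, with $B$ subtracted on edges leaving an entry. On a closing edge of stage $k$, let
$$w(e)=B+h_0(k+1)-h_0(k)+\begin{cases}S&\text{for a pass},\\-dS&\text{for a check.}\end{cases}$$
For $1\le j\le d$, let $g_j=w$ outside $e^*$, and set
$$g_j(e^*)=w(e^*)-2CDj,\qquad \alpha_j=-jc.$$

Write $f_0=w$ and $f_j=g_j-\alpha_j$. The edge leaving $r$ gets a payoff of $\ell$ times the largest $|f_j(e)|$ defined so far. It therefore closes every window that has been open for fewer than $\ell$ steps. The edge after it gets payoff $0$. All numbers have polynomially many bits.

The following hold for every $j$ and every traversal of stage $k$ with relay weight $s$.

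- **(a)** Every non-empty proper prefix of the traversal has $f_j$-total at most $S+2Cd-B=-Cd^2$.
- **(b)** If it ends in a pass, its $f_j$-total is $(s+S)+h_j(k+1)-h_j(k)$, where $0\le s+S\le2S$.
- **(c)** If it ends in a check and $j\equiv k+1\pmod D$, its $f_j$-total is $s-dS+h_j(k+1)-h_j(k)$.

For (b) and (c), note that the threshold contributes $jcP=2Cj$ per stage, and that
$$\big(h_j(k+1)-h_j(k)\big)-\big(h_0(k+1)-h_0(k)\big)=\begin{cases}2Cj&k<d,\\2Cj-2CDj&k=d.\end{cases}$$
In (b), the edge $e^*$ supplies the term $-2CDj$. In (c), $k=d$ implies $j=0$. Summing (b) and (c) gives one more fact.

- **(d)** If $D$ consecutive stages begin with stage $j$ and end in a check, their $f_j$-total is exactly the sum tested by that check.

**A failed check leaves a window open for $\ell$ steps.** Consider the $D$ stages ending in the check. They exist because of the warm-up. Let the first be stage $j$, and consider the $f_j$-window at its entry.

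At each of the next $d$ entries, the total is at most $-C+2dS<0$, by (b). Inside a stage, it is smaller than at that stage's entry, by (a). After $\ell$ steps it is negative, by (d).

**If no check fails, every window closes within $\ell$ steps.** Fix $j$. Windows starting at $r$ or its successor close immediately.

Consider a window starting strictly inside a stage. If the stage ends in a pass, its whole total is at least $-Cd^2$, so by (a) the window has closed by the end of the stage. If the stage ends in a check, the edge leaving $r$ closes the window in time.

Now consider a window starting at an entry of stage $k$. Choose $m\in\{1,\dots,D\}$ with $k+m\equiv j\pmod D$. There are three cases.

- The next $m$ stages all end in passes. Their total is at least $h_j(j)-h_j(k)\ge0$.
- A check ends one of the first $D-1$ stages. The edge leaving $r$ closes the window in time.
- Otherwise $m=D$, so $k=j$, and the $D$-th stage ends in a successful check. Fact (d) applies.

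**Conclusion.** If the player wins the relay game, she restarts her winning strategy after each warm-up. No check fails, so the instance is positive.

Otherwise, by König's lemma, the adversary can force a failed check in a bounded number of steps. The first preparation ensures that almost every run visits $r$ infinitely often. After each visit, the random choices follow the adversary's strategy with conditional probability bounded away from zero. So, under every strategy, almost surely infinitely many checks fail.

If $\Gamma$ holds almost surely, then almost surely infinitely many $w$-windows stay open for $\ell$ steps. Since $w$ is integral, this gives $\varphi_w\le-1/\ell$. The instance is negative. ∎

We next build the circuits used as stages. Encode $z\in\{-1,+1\}^n$ by
$$\langle z\rangle=\sum_{i=1}^nz_i(-8)^i,\qquad\text{so that }|\langle z\rangle|<8^{n+1}.$$

**Lemma 5.** *Given a Boolean circuit $\psi$ on $n$ variables and a non-zero integer $u$, one can construct in polynomial time min-max circuits $\mathrm{Test}_\psi(a,b)$ and $\mathrm{Copy}_u(a,b)$ such that:*

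1. *$\mathrm{Test}_\psi(-\langle z\rangle,\langle z\rangle)$ is at least $1$ if $\psi(z)$ holds, and at most $-1$ otherwise.*
2. *If $\psi$ is unsatisfiable, then $\mathrm{Test}_\psi(-\lambda,\lambda)\le-1$ for every real $\lambda$.*
3. *If $b=u\langle z\rangle$ and $|a+2b|\le8|u|$, then $\mathrm{Copy}_u(a,b)=0$.*

*Proof.* Let $\mathrm{cl}_\kappa(x,y)=\max(x-\kappa,\min(y,x+\kappa))$. This is the point of $[x-\kappa,x+\kappa]$ nearest to $y$. For $\rho\in\{1,2\}$, put $\kappa_i=|u|8^i$ and $(a_n,b_n)=(a,b)$, and define
$$a_{i-1}=\mathrm{cl}_{\rho\kappa_i}(a_i,b_i),\qquad b_{i-1}=\mathrm{cl}_{\kappa_i}(b_i,a_i)\qquad(i=n,\dots,1).$$

Suppose $b=u\langle z\rangle$ and $a=-\rho b+\delta$ with $|\delta|\le\kappa_1$. We claim that, for all $i$,
$$b_i=u\sum_{m=1}^iz_m(-8)^m,\qquad a_i=-\rho b_i+\delta.\tag{1}$$
Assume (1) for some $i\ge1$. Write $b_i=\sigma\kappa_i+L$, where $\sigma=\pm1$ and $L$ is the sum of the terms with $m<i$. Then $|L|\le(\kappa_i-\kappa_1)/7$, so $|(1+\rho)L-\delta|\le\kappa_i$. It follows that $\sigma(b_i-a_i)\ge\rho\kappa_i$. Both applications of $\mathrm{cl}$ therefore return an endpoint:
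$$b_{i-1}=b_i-\sigma\kappa_i=L,\qquad a_{i-1}=a_i+\sigma\rho\kappa_i=-\rho L+\delta.$$
This proves (1). Taking $\rho=2$ and $\mathrm{Copy}_u=b_0$ gives item 3.

For $\mathrm{Test}_\psi$, use the recursion with $\rho=u=1$. Push the negations of $\psi$ to its inputs, and replace disjunction by max and conjunction by min. Replace the literal "$z_i=(-1)^i$" by $b_i$ and its negation by $a_i$. Subtract $1$ from the output.

On input $(-\langle z\rangle,\langle z\rangle)$, equation (1) shows that true literals have value at least $8$ and false literals at most $-8$. This gives item 1.

On input $(-\lambda,\lambda)$, we have $a_i=-b_i$ for all $i$, because $\mathrm{cl}_\kappa$ is odd. Define $z$ by letting $z_i=(-1)^i$ exactly when $b_i>0$. Every literal false under $z$ has value at most $0$, and hence so does every false gate. This gives item 2. ∎

### 4.2 One guarantee

**Lemma 6.** *Deciding the winner of relay games of depth $1$ is NP-hard.*

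*Proof.* Given a formula $\psi$, let both stages be copies of $\mathrm{Test}_\psi$, with input $a$ a check and input $b$ a pass. Set $s_{-1}=8^{n+1}$.

Suppose $z$ satisfies $\psi$. The player always plays optimally for the inputs $(-\langle z\rangle,\langle z\rangle)$. A pass then has $s_t\ge-\langle z\rangle$, an inequality that also holds for $t=-1$. A check has $s_t\ge\langle z\rangle$, so $s_{t-1}+s_t\ge0$. She wins.

Suppose $\psi$ is unsatisfiable. The adversary plays optimally for the inputs $(s_{t-1},-s_{t-1})$. By Lemma 5(2), a check has $s_{t-1}+s_t\le-1$, and a pass has $s_t\le s_{t-1}-1$. Stage weights are bounded below, so a check eventually occurs, and it fails. ∎

For the upper bound, the natural safety game has exponentially many states. We show that it has a small inductive invariant.

**Lemma 7.** *Fix $k$. Let $f_0,f_1$ be integer payoff functions such that $f_1-f_0$ takes at most $k$ values. Deciding whether the player wins the direct objective from some vertex is in NP.*

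*Proof.* A *configuration* $(v,x_0,t_0,x_1,t_1)$ records the vertex and, for each $j$, the shortfall $x_j$ and age $t_j$ of the oldest open $f_j$-window. Both are $0$ if there is no such window, and both are positive otherwise. Along an edge $e$,
$$x_j'=\max(0,x_j-f_j(e)),\qquad t_j'=\begin{cases}t_j+1&x_j'>0,\\0&x_j'=0.\end{cases}$$
We only need configurations with $x_j\le t_j\max_e|f_j(e)|$. A configuration is *safe* if $t_0,t_1<\ell$.

When the oldest window closes, all later ones have closed too. The direct objective from $v$ is therefore equivalent to remaining safe from $(v,0,0,0,0)$. Order configurations at the same vertex componentwise. The update is monotone, so the winning configurations are downward closed.

A *certificate* is a non-empty set $I$ of safe configurations with two properties:

- each member at a player vertex has some successor below a member of $I$;
- each member at an adversary vertex has all its successors below members of $I$.

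These properties can be checked in time polynomial in $|I|$ and the input. By monotonicity, they let the player stay below $I$ forever, so she wins from some vertex. It remains to find a small certificate whenever she wins somewhere.

Call a configuration a *reset* if $\min(t_0,t_1)=0$. Let $A$ be the set of maximal elements among the winning resets. Resets with the same vertex and ages are linearly ordered, so $|A|\le2|V|\ell$, where $V$ is the vertex set.

For $0\le m<\ell$, let $\Delta_m$ consist of the numbers $x_0-x_1+\delta$, where $x_0,x_1$ come from one member of $A$ and $\delta$ is a sum of $m$ values of $f_1-f_0$. Then $|\Delta_m|\le|A|\ell^k$.

Call a safe configuration *regular* if $m=\min(t_0,t_1)\ge1$ and $x_0-x_1\in\Delta_m$. Let $A'$ be the set of maximal elements among the winning regular configurations. Configurations with the same vertex, ages and difference $x_0-x_1$ are linearly ordered. Hence $|A'|\le|V|\ell^2|A|\ell^k$.

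Take a winning successor, along an edge $e$, of a member of $A\cup A'$. If it is a reset, it lies below a member of $A$. Otherwise both ages have increased by one, and $x_0-x_1$ has changed by $f_1(e)-f_0(e)$. It is then regular and lies below a member of $A'$. Thus $A\cup A'$ is a certificate of polynomial size. ∎

**Running time analysis.**

**Lemma 8.** *With one guarantee and a fixed number of exceptional edges, the three fixed-window problems are in NP. With any number of guarantees and exceptional edges, they are in EXPTIME.*

*Proof.* Fixed-window games with unary $\ell$ are solvable in polynomial time for one payoff function, and in exponential time for several [CDRR15].

For the first claim, we can therefore compute $U$ in polynomial time. For each relevant MEC, guess lower bounds on $\mu_M$ and $\nu_M$ among the fractions with denominator at most $\ell$ and absolute value at most $\max_e|w(e)|$. The guess $-\infty$ is also allowed for $\mu_M$.

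Verify the bound on $\nu_M$ by solving a one-dimensional game. Verify a finite bound $\theta$ on $\mu_M$ using Lemmas 3 and 7, applied to $w-\theta$ and $g_1-\alpha_1$ scaled by a common denominator. Then solve the linear program of Lemma 2. Monotonicity gives soundness. Completeness holds because the exact values are among the guesses and, when finite, are attained.

For the second claim, compute $U$ and test all the exponentially many candidate values with the multi-dimensional algorithm. Then apply Lemma 2. ∎

Lemmas 4, 6 and 8 give our first theorem.

**Theorem 9.** *For every fixed $k\ge1$, the BWC, BAS and BP problems for fixed windows, with one guarantee and at most $k$ exceptional edges, are NP-complete.*

### 4.3 Two or more guarantees

A larger stage weight is always better for the player, so one weight cannot act as an arbitrary register. With depth $2$, we store the register in two consecutive weights, with opposite signs. Each stage multiplies the encoded number by $-1/2$. Three stages then shift it by one digit in base $-8$.

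A *shift game* has a register $z\in\{-1,+1\}^n$, an initial content $z^0$, and a Boolean circuit $\psi_Z$ for each non-empty $Z\subseteq\{-1,+1\}$. In each round the player chooses $Z$, and loses if $\psi_Z(z)$ is false. Otherwise the adversary chooses $\eta\in Z$, and the register becomes $(z_2,\dots,z_n,\eta)$. The player wins infinite plays.

**Lemma 10.** *Deciding the winner of shift games is EXPTIME-hard.*

*Proof.* Alternating polynomial space equals EXPTIME [CKS81]. Take a polynomial-space alternating machine with binary branching that halts on every branch, and let halting configurations repeat forever. It accepts exactly when the existential player can avoid rejecting configurations. Encode its configurations by $m$ bits, and write $0,1$ for the two register symbols.

The players write a sequence of blocks. A block is $110$ followed by $m+1$ data bits, each followed by $0$. The first data bit selects a branch, and the others give the resulting configuration. Blocks have length $L=2m+5$, and $11$ occurs only at their beginnings.

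Let $n=2L$, and initialise the register with two copies of a block holding the initial configuration. From the register, a polynomial-size circuit recovers the last complete block and the current partial block.

If the last complete block is rejecting, no $Z$ is allowed. Otherwise, at a branch bit, allow the two singletons if the configuration is existential or halting, and only $\{0,1\}$ if it is universal. Every other bit is determined, and only its singleton is allowed. The player wins exactly when the machine accepts. ∎

**Lemma 11.** *Deciding the winner of relay games of depth $2$ is EXPTIME-hard.*

*Proof.* We simulate a round from $z$ to $z'=(z_2,\dots,z_n,\eta)$ by three stages whose *intended weights* are
$$4\langle z'\rangle,\qquad-2\langle z'\rangle,\qquad\langle z'\rangle.$$
Accordingly, set $s_{-2}=-2\langle z^0\rangle$ and $s_{-1}=\langle z^0\rangle$. With $H=8(-8)^n$, we have
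$$\langle z\rangle+8\langle z'\rangle=\eta H-8z_1.\tag{2}$$

At the start of stage $0$, the player chooses $Z$. The adversary then either *challenges* or chooses $\eta\in Z$. These moves have weight zero.

**Challenges.** Play continues in $\mathrm{Test}_{\psi_Z}$. Its input $a$ is a check. Its input $b$ passes to a separate entry of stage $1$, which leads to a check with weight zero.

Suppose the earlier stages had their intended weights, and the path through the circuit has weight $s$. Then the two checks test $s-\langle z\rangle\ge0$ and $s+\langle z\rangle\ge0$, respectively. Lemma 5(1) gives two conclusions.

- If $\psi_Z(z)$ holds and the earlier weights are at least as intended, the player wins the challenge.
- If $\psi_Z(z)$ fails and the earlier weights are at most as intended, the adversary wins it.

**Shifts.** If the adversary chooses $\eta$, each of the three stages plays a circuit $\mathrm{Copy}_u$. Input $a$ leads to a check by an edge of weight $o$, and input $b$ is a pass. Stages $0$ and $1$ contain a separate copy for each $\eta$. The table gives $u$ and $o$, together with the sum $A$ of the two preceding intended weights. The last column follows from (2).

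| stage | $u$ | $o$ | $A$ | $A+o+2u\langle z'\rangle$ |
|---|---|---|---|---|
| 0 | $-4$ | $\eta H$ | $-\langle z\rangle$ | $8z_1$ |
| 1 | $2$ | $-\eta H$ | $\langle z\rangle+4\langle z'\rangle$ | $-8z_1$ |
| 2 | $-1$ | $0$ | $2\langle z'\rangle$ | $0$ |

In each row, the intended weight of the stage is $-u\langle z'\rangle$, and the last entry has absolute value at most $8|u|-1$. Lemma 5(3) therefore gives
$$\mathrm{Copy}_u(A+o,\;u\langle z'\rangle)=0=\mathrm{Copy}_u(A+o+1,\;u\langle z'\rangle).$$

Let $s$ be the weight of the stage, including $o$ in the case of a check. By the first equality, the player can force either a check with $A+s\ge0$ or a pass with $s$ at least as intended. By the second, the adversary can force either a check with $A+s\le-1$ or a pass with $s$ at most as intended.

**Correctness.** If the player wins the shift game, she follows her winning strategy and keeps the weight of every passed stage at least as intended. Every check then succeeds, including those in challenges.

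If the adversary wins the shift game, he follows his winning strategy and keeps these weights at most as intended. Any check during a shift fails. If there is none, the player eventually chooses a $Z$ with $\psi_Z(z)$ false, and he wins by challenging. ∎

We combine Lemmas 4, 8 and 11, repeating a guarantee if $d>2$.

**Theorem 12.** *For every $d\ge2$, the BWC, BAS and BP problems for fixed windows with $d$ guarantees are EXPTIME-complete, even with at most one exceptional edge.*

By the time hierarchy theorem, none of these problems is in PTIME.

## 5 Bounded windows with an exceptional edge

Now $\varphi$ is the bounded-window value. As in [GG25], guarantees have the form $\{\varphi_g\ge\alpha\}$, so the supremum defining $\varphi_g$ need not be attained.

Given rational payoff functions $f_0,\dots,f_d$, call a non-empty closed walk *good* if all its $f_j$-totals are non-negative.

**Lemma 13.** *Suppose a run has $\varphi_{f_j}\ge0$ for all $j$, and has arbitrarily long infixes using only edges from a set $F$. Then $F$ contains a good closed walk.*

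*Proof.* Replace $F$ by a minimal subset with the same property. For some $K$, every infix of length $K$ within $F$ then uses every edge of $F$. Hence $F$ is strongly connected. A limit point $x$ of the edge frequencies of longer and longer such infixes is a circulation with $x_e\ge1/K$ on $F$.

For every $\delta>0$, the $(f_j+\delta)$-windows eventually close within some fixed length. Cutting an infix of length $N$ into closed windows shows that its $f_j$-total is at least $-\delta N-O(1)$, with a constant independent of the infix. Thus $x\cdot f_j\ge0$ for all $j$.

These linear constraints on $x$ have a rational solution. An integer multiple of it is a connected Eulerian multigraph, whose Euler tour is good. ∎

**Lemma 14.** *The player wins $\bigcap_j\{\varphi_{f_j}\ge0\}$ from $v$ if and only if every memoryless adversary strategy leaves a good closed walk reachable from $v$. Property $(\star)$ holds for bounded windows.*

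*Proof.* We use the following dichotomy for multi-energy games [VCD+15, Lemmas 1 and 2]. Either a finite-memory player strategy keeps all prefix totals above a constant, or some memoryless adversary strategy makes some total unbounded below on every outcome.

In the first case, every reachable cycle in the product with the strategy is good. All infix totals are therefore at least some constant $-K<0$. Every $(f_j+\delta)$-window closes within $\lceil K/\delta\rceil$ steps, so the player wins. Lemma 13 then gives a reachable good closed walk against each memoryless adversary strategy.

In the second case, the adversary's strategy leaves no reachable good closed walk. By Lemma 13, the player loses.

For $(\star)$, choose such an adversary strategy $\tau_v$ for each $v\in M$. Almost every run staying in $M$ visits some $v$ infinitely often, and has arbitrarily long infixes that start at $v$ and follow $\tau_v$. By Lemma 13, it violates the objective. ∎

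**Lemma 15.** *The three bounded-window problems are coNP-hard with one guarantee and at most one exceptional edge.*

*Proof.* Given a formula $\psi$, exchange max and min in $\mathrm{Test}_\psi$ and negate its weights. The new circuit computes $-\mathrm{Test}_\psi(-a,-b)$. Remove unreachable nodes and pad the circuit as in Lemma 4. Join both sinks back to the root, so that every *round* from the root to itself has $P$ edges. With uniform probabilities, the resulting MDP is a single MEC $M$.

Let $\Lambda=P\cdot8^{n+1}$. Let $w$ be the circuit weight inside the circuit, $-\Lambda$ on the edge leaving $a$, and $\Lambda$ on the edge $e^*$ leaving $b$. Let $g_1=w$ outside $e^*$, and put $g_1(e^*)=-3\Lambda$ and $\alpha_1=-2\Lambda/P$.

Write $f_0=w$ and $f_1=g_1-\alpha_1$. A round of circuit weight $s$ has totals $(s-\Lambda,s+\Lambda)$ if it passes through $a$, and $(s+\Lambda,s-\Lambda)$ if it passes through $b$. For $t\in[0,1]$, the game value of one round under the payoff $tf_0+(1-t)f_1$ is therefore
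$$-\mathrm{Test}_\psi(-\lambda,\lambda),\qquad\text{where }\lambda=(1-2t)\Lambda.$$

Suppose $\psi$ is unsatisfiable. Then this value is at least $1$ for every $t$. Fix a memoryless adversary strategy. By the minimax theorem, some convex combination of the rounds it allows has both totals at least $1$. The coefficients may be taken rational, which yields a good closed walk through the root. By Lemma 14, the instance is positive.

Suppose $z$ satisfies $\psi$. Choose $t\in(0,1)$ with $\lambda=\langle z\rangle$. Some memoryless adversary strategy makes the combined total of every round at most $-1$. Every closed walk is a concatenation of rounds. So, against this strategy, a closed walk with non-negative $f_1$-total has mean $w$-payoff at most $-1/P$. Lemma 14 gives $\mu_M\le-1/P$, and Lemma 2 shows that the instance is negative. ∎

**Running time analysis.**

**Lemma 16.** *The three bounded-window problems are in coNP, for any number of guarantees and exceptional edges.*

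*Proof.* Call a closed walk or a non-negative circulation *feasible* if all its $(g_j-\alpha_j)$-totals are non-negative. For a memoryless adversary strategy $\tau$, let $m(v,\tau)$ be the supremum of the mean $w$-payoffs of the feasible closed walks reachable from $v$ under $\tau$. By Lemma 14, in the game on $M$,
$$\mu_M=\max_{v\in M}\min_\tau m(v,\tau).$$

We compute $m(v,\tau)$ in polynomial time by the decomposition method of [KS88]. In the reachable graph, repeatedly delete every edge that is not used by any feasible circulation inside one strongly connected component. This is tested by linear programming, and it preserves all feasible closed walks.

At the end, each component that has edges carries a feasible circulation of full support. Adding a small multiple of it to any feasible circulation in that component makes the support connected. Hence $m(v,\tau)$ is the maximum of $w\cdot x$ over feasible circulations $x$ of total mass $1$ within one remaining component. It is $-\infty$ if no edge remains.

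For a no-instance, guess a strategy $\tau_v$ for every vertex of every MEC. These give upper bounds on the $\mu_M$, which are exact for the right guess. Treat $\nu_M$ in the same way, without feasibility constraints. Then verify that the linear program of Lemma 2 has value below $\beta$.

For BWC, first guess a vertex set $U'$ that induces a sub-MDP. For each $v\notin U'$, guess a strategy $\tau$ in the whole game with $m(v,\tau)=-\infty$. This certifies $U\subseteq U'$. If $v_0\notin U'$, the answer is no. Otherwise the BAS value on $U'$ bounds the BWC value from above, with equality when $U'=U$, and we proceed as before. ∎

**Theorem 17.** *For every $d\ge1$, the BWC, BAS and BP problems for bounded windows with $d$ guarantees are coNP-complete, even with at most one exceptional edge.*

## 6 Conclusion

The complexity bounds of [GG25] depend on exact agreement between the payoffs being guaranteed and the payoffs being optimised. With one guarantee and one exceptional edge, the fixed-window bound extends only if PTIME = NP, and the bounded-window bound extends only if NP = coNP. With two guarantees and one exceptional edge, the fixed-window bound fails unconditionally.

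Our reductions use exponentially large payoffs, as the binary encoding permits, and the fixed-window reductions use a window length that grows with the input. The certificates of Lemma 7 have size $O(|V|^2\ell^{k+3})$. We have not determined whether the exponent must depend on $k$.
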